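# Dual-Sinkhorn Divergences: Which Ground Metrics Preserve the Triangle Inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn distances are defined by an entropy constraint and satisfy the triangle inequality for every ground metric. Matrix scaling returns a different number: the transportation cost $d^\lambda$ of the table obtained with a fixed entropic penalty $1/\lambda$. We ask which ground metrics pass their triangle inequality on to $d^\lambda$. Apart from one undecided four-point metric, the exact inequality holds for all $\lambda$ if and only if the ground metric is a star. On a geodesic space, it holds up to a constant independent of $\lambda$ if and only if the space is a doubling tree, and $d^\lambda$ is then within a constant factor of a true distance. On the line, the constant is at most 3. On the $(q+1)$-regular tree, it is at most $3q$ when $\lambda\ge\frac12\log q$ and infinite otherwise. The results on trees follow from a reduction of matrix scaling to one scalar equation that obeys a comparison principle.

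## 1. Introduction

Optimal transportation turns any ground metric into a distance between histograms. Cuturi (2013) showed that the triangle inequality survives when transportation tables are required to have mutual information at most $\alpha$, because gluing two tables preserves this constraint. His algorithm and experiments use instead the *dual-Sinkhorn divergence* $d^\lambda$, in which the multiplier $\lambda$ is fixed. The corresponding $\alpha$ then varies from one pair of histograms to another and, as he notes, the guarantee is lost.

This distinction is easily overlooked. Luise et al. (2018, §3), who call $d^\lambda$ the sharp Sinkhorn distance, attribute the triangle inequality to it. That inequality can fail on four points of the line. For $x=\frac12(\delta_1+\delta_3)$, $y=\frac12(\delta_0+\delta_3)$ and $z=\frac12(\delta_0+\delta_2)$,
$$d^\lambda(x,z)=1+\frac1{1+e^{\lambda}},\qquad d^\lambda(x,y)+d^\lambda(y,z)=1+\frac4{1+e^{2\lambda}},$$
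and the first number is larger for $\lambda\ge2$. The closest published work we know is that of Lavenant et al. (2026). They show that the square root of the debiased Sinkhorn divergence with quadratic cost violates the triangle inequality, and replace it by a Riemannian distance.

We keep $d^\lambda$ as it is and ask what the triangle inequality demands of the *ground metric*. The answer is a classification by shape. Our upper bounds do not depend on the number of bins, their diameter or their masses, and they remain valid as $\lambda\to\infty$.

On a tree, the Earth Mover's distance (EMD) is the integral of the net flow (Evans and Matsen, 2012). The entropic table also sends mass against that flow, and this extra traffic has no closed form. On the line, the product structure of the table across a cut has been used to study the limit $\lambda\to\infty$ (Di Marino and Louet, 2018; Ley, 2025) and to accelerate matrix scaling (Liao et al., 2022). We combine this structure with the classical Ermakov–Pinney substitution (Pinney, 1950). This lets us compare the traffic of different tables point by point.

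Section 2 fixes notation and Section 3 states the results. Section 4 proves the bounds on trees, and Section 5 gives the obstructions. Proofs of the lemmas are collected in the appendix.

## 2. Reminders on Sinkhorn Tables and Ground Metrics

### 2.1. Sinkhorn Tables

Let $(X,m)$ be a metric space, and write $m_{ab}=m(a,b)$. A histogram is a finitely supported probability measure on $X$. Given $\lambda>0$, the *Sinkhorn table* of two histograms $r,c$ is the unique table with marginals $r,c$ of the form
$$p_{ij}=u_i\,e^{-\lambda m_{ij}}\,v_j,\qquad u,v\ge0$$
(Sinkhorn and Knopp, 1967; Cuturi, 2013, §4). It minimizes $\sum p_{ij}(m_{ij}+\lambda^{-1}\log p_{ij})$ among tables with these marginals. We set $d^\lambda(r,c)=\sum p_{ij}m_{ij}$.

The function $d^\lambda$ is symmetric and at least as large as the EMD, which we denote by $W$. On a fixed number of bins, it is continuous in the histograms and in the ground metric. It is homogeneous in mass, so our examples may use any common total mass. Multiplying $m$ by $t$ and dividing $\lambda$ by $t$ multiplies it by $t$.

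**Definition 1 (Triangle Constant).** $C_\lambda(X)$ is the smallest $C\in[1,\infty]$ such that
$$d^\lambda(x,z)\le C\,\big(d^\lambda(x,y)+d^\lambda(y,z)\big)$$
for all histograms $x,y,z$ on $X$.

### 2.2. Stars and Trees

A *star metric* has the form $m_{ij}=\ell_i+\ell_j$ for $i\ne j$, with $\ell\ge0$. Its EMD is the weighted total variation distance $\sum\ell_i|r_i-c_i|$. A *4-cycle* is the four-point shortest-path metric of a cycle with equal edges.

The Gromov product is $(a|b)_o=\frac12(m_{oa}+m_{ob}-m_{ab})$. A geodesic space is a *tree* (an $\mathbb R$-tree) if and only if all its points satisfy
$$(a|c)_o\ge\min\{(a|b)_o,(b|c)_o\}\tag{1}$$
(Evans, 2008, Ch. 3). A space is *doubling* if every ball can be covered by a fixed number of balls of half the radius. That number is its doubling constant.

## 3. Metric Properties

**Theorem 1.** *Let $X$ be a finite metric space other than a 4-cycle. The following are equivalent:*

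1. *$C_\lambda(X)=1$ for every $\lambda>0$;*
2. *$C_\lambda(X)=1$ for arbitrarily large values of $\lambda$;*
3. *$m$ is a star metric.*

Allowing a constant factor gives a much larger class.

**Theorem 2.** *Let $X$ be a geodesic space. The following are equivalent:*

1. *$\sup_\lambda C_\lambda(X)<\infty$;*
2. *there is a constant $C$ and, for every $\lambda$, a distance $\Delta_\lambda$ on histograms with $\Delta_\lambda\le \mathbf 1_{r\ne c}\,d^\lambda\le C\Delta_\lambda$;*
3. *$X$ is a doubling tree.*

*The constant $C$ can be chosen to depend only on the doubling constant.*

On a tree of exponential growth, the answer depends on the regularization. Let $\mathbb T_q$, $q\ge1$, be the metric tree with unit edges whose vertices all have degree $q+1$.

**Theorem 3.** *If $\lambda\ge\frac12\log q$, then $C_\lambda(\mathbb T_q)\le3q$. If $0<\lambda<\frac12\log q$, then $C_\lambda(\mathbb T_q)=\infty$, even for histograms supported on vertices. In particular, $C_\lambda(\mathbb R)\le3$ for all $\lambda>0$.*

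Stars can be handled directly.

*Proof of Theorem 1, (3)⇒(1).* By continuity, assume that $\ell$ and all histograms are positive. Put $\theta_i=e^{-2\lambda\ell_i}$. A Sinkhorn table $P$ is the sum of the diagonal matrix with entries $(1-\theta_i)p_{ii}$ and a rank-one matrix of total mass $t_P=1-\sum_j(1-\theta_j)p_{jj}$. Hence $(p,t)=(p_{ii},t_P)$ is a zero of
$$\begin{aligned}\Phi_i^{r,c}(p,t)&=\big(r_i-(1-\theta_i)p\big)\big(c_i-(1-\theta_i)p\big)-\theta_ipt\\&=(r_i-p)(c_i-p)-\theta_i\,p\,g,\end{aligned}$$
where $g=t-r_i-c_i+(2-\theta_i)p$. The value $g_i^P$ of $g$ at this zero is nonnegative.

Let $P,Q,R$ be the tables of $(x,y),(y,z),(x,z)$. Since $d^\lambda(r,c)=\sum\ell_i(r_i+c_i-2p_{ii})$, it suffices to prove
$$R_{ii}\ge s_i:=p_{ii}+q_{ii}-y_i .$$
We have $s_i\le\min(p_{ii},q_{ii})$, so $t^*=1-\sum_j(1-\theta_j)s_j$ is positive. For the pair $(x,z)$, the value of $g$ at $(s_i,t^*)$ is $g_i^*=g_i^P+g_i^Q-\sum_{j\ne i}\theta_jy_j$. If $s_i>0$, then
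$$\begin{aligned}(x_i-s_i)(z_i-s_i)&\ge(x_i-p_{ii})(y_i-p_{ii})+(y_i-q_{ii})(z_i-q_{ii})\\&=\theta_i(p_{ii}g_i^P+q_{ii}g_i^Q)\ \ge\ \theta_is_ig_i^*,\end{aligned}$$
that is, $\Phi_i^{x,z}(s_i,t^*)\ge0$.

For $t>0$, the function $\Phi_i^{x,z}(\cdot,t)$ decreases on $(0,\min(x_i,z_i)/(1-\theta_i))$ and has one zero $\pi_i(t)$ there. Thus $\pi_i(t^*)\ge s_i$ for all $i$.

Solving for $t$ shows that $\pi_i$ is the inverse of a decreasing, strictly convex function, so it has both properties itself. Therefore $G(t)=1-\sum(1-\theta_i)\pi_i(t)$ is nonnegative and strictly concave, and $G(t)/t$ is strictly decreasing. Since $G(t_R)=t_R$ and $G(t^*)\le t^*$, we get $t_R\le t^*$. Hence $R_{ii}=\pi_i(t_R)\ge s_i$. ∎

## 4. Sinkhorn Tables on Trees

Finitely many histograms on a tree are supported in a compact subtree $T$ with finitely many edges. We rescale lengths so that $\lambda=1$.

### 4.1. A Scalar Equation

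Fix a finite set of *nodes* containing the bins, leaves and branch points, and choose a root $o$ among them. Derivatives are taken away from the root, and $ds$ is the length measure. A point $s$ that is not a node splits $T$ into two open branches: $T_s^-$, which contains the root, and $T_s^+$. Write $f_\pm=\frac12(f\pm f')$. Moving the root across $s$ exchanges the two signs at $s$.

For Lipschitz functions, define
$$\begin{aligned}\mathcal E(f,g)&=f(o)g(o)+2\int f_+g_+\\&=\frac12\int(fg+f'g')+\sum_{\text{nodes }p}\Big(1-\frac{\deg p}2\Big)f(p)g(p).\end{aligned}$$
The first expression shows that $\mathcal E$ is positive definite, and the second that it does not depend on the root.

If $f$ is continuous and smooth on each closed edge, then $\mathcal E(f,g)=\int g\,d(Lf)$ for a measure $Lf$. Integration by parts gives:

- On edges, $Lf$ has density $\frac12(f-f'')=f_+-f_+'$.
- At a node $p$, its mass is $(1-\frac12\deg p)f(p)$ minus half the sum of the outgoing derivatives. For $p\ne o$, this is $f_+$ on the parent edge minus the sum of $f_+$ on the child edges.

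Let $k_p=e^{-m(p,\cdot)}$. Rooting at $p$ gives $\mathcal E(k_p,g)=g(p)$, so $Lk_p=\delta_p$. We also have a maximum principle:
$$Lf\le0\text{ on }\{f>0\}\quad\Longrightarrow\quad f\le0.\tag{2}$$
Indeed, $g=\max(f,0)$ satisfies $\mathcal E(g,g)=\mathcal E(f,g)\le0$.

For the Sinkhorn table of $(r,c)$, set
$$\mu=\frac{r+c}2,\qquad J(s)=(r-c)(T_s^+),\qquad \psi=\Big(\sum_i u_ik_i\Big)^{1/2}\Big(\sum_j v_jk_j\Big)^{1/2}.$$
The *traffic* $D(s)$ is the sum of the $p_{ij}$ for which $s$ separates $i$ and $j$. Thus $d^\lambda(r,c)=\int D$.

**Lemma 1 (Scalar Equation).** *We have*
$$L\psi=\frac\mu\psi+\frac{J^2}{2\psi^3}\,ds.\tag{3}$$
*Away from the nodes,*
$$D=2\psi_+\psi_-+\frac{J^2}{2\psi^2},\qquad |J|\le D\le2\psi\psi_\pm,\tag{4}$$
$$(\psi\psi_\pm)(s)=\int_{T_s^\pm}k_s^2\,d\mu+\int_{T_s^\pm}k_s^2\,D.\tag{5}$$

In particular $\psi_\pm\ge0$, so $\log\psi$ is 1-Lipschitz. Also $D\le\psi^2$.

### 4.2. Comparison and Gluing

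The right side of (3) decreases with $\psi$. Call a positive function $\phi$ a *supersolution* on a set if $L\phi\ge\mu/\phi+J^2/(2\phi^3)\,ds$ there.

**Lemma 2 (Comparison).**

*(a) A supersolution $\phi$ on $T$ satisfies $\psi\le\phi$.*

*(b) Let $\phi$ be a supersolution on $T_s^+$ with $2\phi\phi_+\ge|J|$ there and $\phi(s)\ge\psi(s)$. Then $\psi\psi_+\le\phi\phi_+$ at $s$.*

Now consider a chain of histograms $x_0,\dots,x_N$. Quantities with index $n$ refer to $(x_{n-1},x_n)$, and those without an index refer to $(x_0,x_N)$. We have $J=\sum J_n$ and $\mu\le\sum\mu_n$.

**Lemma 3 (Gluing on a Branch).** *Let $s$ not be a node, and let $t=\max\{\psi(s),\psi_1(s),\dots,\psi_N(s)\}$. Then $\psi\psi_+\le3t\sum_n\psi_{n+}$ at $s$.*

### 4.3. The Line and Regular Trees

*Proof of the upper bound in Theorem 3.* Take $N=2$, and write
$$d_n=\int D_n,\qquad \iota_n=\frac{J_n^2}{2\psi_n^2},\qquad\phi=\psi_1+\psi_2,\qquad f=\psi_1-\psi_2.$$
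By Cauchy–Schwarz, $J^2/(2\phi^2)\le\iota_1+\iota_2$. Hence $\phi$ is a supersolution on $T$. By (4), it satisfies $2\phi\phi_\pm\ge|J|$. Lemma 2, applied on both sides of each point, gives $\psi\psi_\pm\le\phi\phi_\pm$.

By (4), $D=H(\psi\psi_+,\psi\psi_-)$ with $H(a,b)=(4ab+J^2)/(2a+2b)$. This function is nondecreasing in both variables when $a,b\ge|J|/2$. Therefore
$$D\le2\phi_+\phi_-+\frac{J^2}{2\phi^2}\le(2D_1-\iota_1)+(2D_2-\iota_2)-2f_+f_-.\tag{6}$$

Take $T$ to be a union of edges of $\mathbb T_q$, which now have length $\lambda$, and root it at a leaf. On each such edge let $\omega=q^{\tau/\lambda}$, where $\tau$ is the distance from the end nearer the root. Then $1\le\omega\le q$, and the hypothesis on $\lambda$ says that $\omega'\le2\omega$. The root has one child and every other vertex has at most $q$, so
$$4\int\omega ff_+=\int\omega\,\big(2f^2+(f^2)'\big)\ge\sum_{\text{edges}}\int(\omega f^2)'\ge-f(o)^2 .$$
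It follows that
$$-2\int\omega f_+f_-=2\int\omega f_+^2-2\int\omega ff_+\le q\,\mathcal E(f,f).\tag{7}$$

By (3) and the inequality $1-t\le\min(1,-\log t)$,
$$\mathcal E(f,f)=\int f\,d(L\psi_1-L\psi_2)\le\int\log\frac{\psi_1}{\psi_2}\,d(\mu_1-\mu_2)+\int(\iota_1+\iota_2).$$
The logarithm is 2-Lipschitz and $\mu_1-\mu_2=\frac12(x_0-x_2)$. The first term on the right is therefore at most $W(x_0,x_2)\le d_1+d_2$.

Multiply (6) by $\omega$, integrate, and use (7). The terms in $\iota_n$ cancel, leaving $d^\lambda(x_0,x_2)\le3q(d_1+d_2)$. ∎

### 4.4. Doubling Trees

*Proof of Theorem 2, (3)⇒(2)⇒(1).* Put $\bar D=\sum_nD_n$ and $\varepsilon=\int\bar D$. We prove that $\int D\le C\varepsilon$ with $C$ independent of $N$. For $r\ne c$, one can then define $\Delta_\lambda(r,c)$ as the infimum of $\sum d^\lambda(x_{n-1},x_n)$ over chains from $r$ to $c$. This is at least $W(r,c)>0$, so (2) holds. Statement (2) gives (1) for distinct histograms, and then for all histograms by continuity.

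*An error term.* Let $\chi=\psi-\sum_p\mu_pk_p/\psi(p)$. Then $L\chi=J^2/(2\psi^3)\,ds$, so $\chi$ is a nonnegative mixture of the functions $k_p$. Since $\chi\le\psi$ and $|J|\le\min(\psi^2,\bar D)$,
$$\mathcal E(\chi,\chi)\le\int\frac{J^2}{2\psi^2}\le\frac\varepsilon2 .$$
Since $\mu\le\mu_1+\mu_N$, the maximum principle gives
$$\psi\le\chi+\psi_1+\psi_N.\tag{8}$$
Set $E(s)=\int k_s^2\bar D$ and $F=E+\chi^2$. Note that $F(s)\le e^{2m(s,p)}F(p)$.

The function $k_s^2\mathbf 1_{T_s^\pm}$ jumps by 1 at $s$ and has slope at most $2k_s^2$ elsewhere. Using the $n$-th table as a coupling, its integrals against $x_{n-1}$ and $x_n$ differ by at most $D_n(s)+2\int k_s^2D_n$. Summing and applying (5), we obtain
$$|\psi_n\psi_{n\pm}-\psi_l\psi_{l\pm}|\le\bar D+3E\qquad\text{for all }n,l.\tag{9}$$

*Points where $\psi^2\ge100F$.* We claim that $D\le50\bar D$ at such a point. Let $\rho=\max_n\psi_n^2$ there. By (8), $0.9\,\psi\le2\sqrt\rho$. Hence $\psi^2\le5\rho$ and $E\le\rho/20$. If $\bar D\ge\rho/10$, the claim follows from $D\le\psi^2$.

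Otherwise, choose $l$ with $\psi_l^2=\rho$, and place the root so that $\psi_l\psi_{l-}\ge\rho/2$. By (9), $\psi_n\psi_{n-}\ge\rho/4$ for all $n$, and so $\psi_{n-}\ge\sqrt\rho/4$. Then (4) gives $\psi_{n+}\le2D_n/\sqrt\rho$. By Lemma 3,
$$D\le2\psi\psi_+\le6\sqrt{5\rho}\,\sum_n\psi_{n+}\le12\sqrt5\,\bar D\le 50\bar D .$$

*The remaining points.* Let $\mathcal N$ be a maximal 1-separated subset of $T$, and let $\kappa=\sup_s\sum_{p\in\mathcal N}k_p(s)$. In a doubling space, the number of points of $\mathcal N$ in a ball grows at most polynomially with the radius. Thus $\kappa$ is bounded in terms of the doubling constant, which rescaling does not change.

If the unit ball around $p\in\mathcal N$ contains a point $s$ with $\psi(s)^2<100F(s)$, then (5) gives
$$\int_{B(p,1)}D\le e^4\psi(s)^2\le100e^6F(p).$$
We have $\sum_{p\in\mathcal N}E(p)\le\kappa\varepsilon$. The Gram matrix of $(k_p)_{p\in\mathcal N}$ for $\mathcal E$ has row sums at most $\kappa$, hence norm at most $\kappa$. Therefore
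$$\sum_{p\in\mathcal N}\chi(p)^2=\sum_{p\in\mathcal N}\mathcal E(\chi,k_p)^2\le\kappa\,\mathcal E(\chi,\chi)\le\frac{\kappa\varepsilon}2 .$$
Altogether, $\int D\le(50+150e^6\kappa)\,\varepsilon$. ∎

## 5. Obstructions

### 5.1. Why Must the Space Be a Tree?

A very light bin may be exchanged through a distant heavy one. Whether this happens is decided by a Gromov product.

**Lemma 4 (A Light Bin).** *If $o,a,b,c$ violate (1), then*
$$\liminf_{\lambda\to\infty}C_\lambda(X)\ge\frac{m_{oa}+m_{oc}}{m_{ab}+m_{bc}} .$$

*Proof of Theorem 2, (1)⇒(3), first part.* Let $C=\sup_\lambda C_\lambda(X)$. By Lemma 4, inequality (1) holds whenever
$$C(m_{ab}+m_{bc})<m_{oa}+m_{oc}.\tag{10}$$

Geodesics are unique. Otherwise, two geodesics from some point $o$ meet at a point $b$ after an interval on which they differ. Take $a$ on one and $c$ on the other, at the same small distance before $b$. These points satisfy (10) and violate (1).

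Next suppose that $m_{ab}<m_{oa}/(2C+1)$. Let $a'$ be the point of $[o,a]$ at distance $(a|b)_o$ from $o$. Since $m_{a'a}\le m_{ab}$, the triple $(a',a,b)$ satisfies (10). Hence $(a'|b)_o\ge m_{oa'}$, which means that $a'\in[o,b]$. So $[o,a]$ and $[o,b]$ agree up to length $m_{oa}-m_{ab}$.

Consequently, for $\tau>0$, the point of $[o,p]$ at distance $\tau$ from $o$ is a locally constant function of $p$ on $\{p:m_{op}>\tau\}$. For arbitrary $a,b,c$ and $0<\tau<\min\{(a|b)_o,(b|c)_o\}$, the path $[a,b]\cup[b,c]$ lies in this set. Thus $[o,a]$ and $[o,c]$ share their point at distance $\tau$, and $(a|c)_o\ge\tau$. This proves (1), so $X$ is a tree. ∎

### 5.2. How Much Can It Branch?

**Lemma 5 (Many Branches).** *In a tree, suppose that $o',o,b_i,b_i'$ lie in this order on a geodesic for each $i\le n$, with the $b_i$ distinct and*
$$m(o',o)=m(b_i,b_i')=\beta\le R=m(o,b_i).$$
*Suppose that $\theta=\sum_{j\ne i}e^{-\lambda m(b_i,b_j)}$ does not depend on $i$, and put $\zeta=ne^{-2\lambda R}$. If $\theta,\zeta\le1$, the triangle constant of these points satisfies*
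$$\frac1{C_\lambda}\le17\Big(\frac{\beta/R+\theta}{\sqrt\zeta}+e^{-\lambda\beta}\Big).$$

*Proof of Theorem 2, (1)⇒(3), second part.* First consider $n+1$ segments of length 2 joined at $o$. Apply Lemma 5 with $R=1$, $\beta<1$, and $\lambda$ chosen so that $\zeta=\beta$. Then $\theta\le\beta$, and the bound is at most $34\sqrt\beta+o(1)$ as $n\to\infty$. These configurations therefore have unbounded triangle constants.

Now let $X$ be a tree that is not doubling. It contains arbitrarily large finite sets whose mutual distances are within a factor 4 of each other. By Ramsey's theorem, for each $n$ it contains points $a_0,\dots,a_n$ whose mutual distances are, after rescaling, arbitrarily close to 4.

For $i\ne j$, the geodesics $\gamma_i$ from $a_0$ to $a_i$ satisfy
$$m(\gamma_i(s),\gamma_j(t))=s+t-2\min\{s,t,(a_i|a_j)_{a_0}\},$$
and these Gromov products are arbitrarily close to 2. Hence the points $\gamma_1(2-\beta)$, $\gamma_1(2)$, $\gamma_i(3)$, $\gamma_i(3+\beta)$ approximate the configuration above. By continuity and scaling, $\sup_\lambda C_\lambda(X)=\infty$. ∎

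*Proof of the lower bound in Theorem 3.* Suppose that $e^{2\lambda}<q$. Fix a small $\zeta_0>0$ and a positive integer $\beta$. Take vertices $o',o$ at distance $\beta$, and the $n=q^\ell$ vertices at distance $\ell$ from $o$ in the directions away from $o'$.

Let $R$ be the least integer for which $\zeta\le\zeta_0$. Then $R\ge\ell$ and $\zeta>e^{-2\lambda}\zeta_0$. Prolong each of the $n$ paths to vertices $b_i,b_i'$ at distances $R,R+\beta$ from $o$. At most $q^{\ell-g}$ indices $j$ have $(b_i|b_j)_o=g$, so
$$\theta\le\zeta\sum_{g\ge0}(e^{2\lambda}/q)^g=O(\zeta).$$
In Lemma 5, let $\ell\to\infty$, then $\beta\to\infty$, then $\zeta_0\to0$. ∎

### 5.3. When Is the Constant Equal to One?

Let $r=\sum_{i\le n}\delta_{a_i}$ and $c=\sum_{i\le n}\delta_{b_i}$ each have $n\ge2$ distinct bins. Suppose that $a_i\mapsto b_i$ is the unique optimal matching. The *gap* of a cycle of indices is the extra cost of permuting the targets along it. Let $\gamma(r,c)>0$ be the least ratio of gap to length over cycles of length at least two.

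Exponential convergence to the EMD is due to Cominetti and San Martín (1994). We need the exact rate in this simple case.

**Lemma 6.** *As $\lambda\to\infty$, $d^\lambda(r,c)-W(r,c)=\Theta(e^{-\lambda\gamma(r,c)})$.*

Thus the triangle inequality fails for all large $\lambda$ if
$$W(x,z)=W(x,y)+W(y,z)\quad\text{and}\quad\gamma(x,z)<\min\{\gamma(x,y),\gamma(y,z)\}.\tag{11}$$

*Proof of Theorem 1, (2)⇒(3).* Four distinct points can be paired in three ways. Call them *balanced* if the three pairings have the same total length. If every quadruple is balanced, then $\ell_i=(j|k)_i$ does not depend on the distinct indices $j,k\ne i$, and $m$ is a star metric. Metrics on at most two points are also stars. It remains to exclude unbalanced quadruples.

*Two bins.* Suppose that $g=m_{aa'}+m_{bb'}-m_{ab}-m_{a'b'}>0$. Take
$$x=\delta_a+\delta_{b'},\qquad y=\delta_b+\delta_{b'},\qquad z=\delta_b+\delta_{a'}.$$
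The gaps of $(x,z)$, $(x,y)$, $(y,z)$ are $g$, $g+2(a|a')_{b'}$, $g+2(a|a')_b$, and $W$ is additive on this triple. Since (11) cannot hold, one of the two Gromov products vanishes. By symmetry we obtain the following rule.

> If $\{aa',bb'\}$ is not a shortest pairing, then one of $b,b'$ lies between $a$ and $a'$, and one of $a,a'$ lies between $b$ and $b'$.

*An unbalanced quadruple is a 4-cycle.* Label such a pairing so that $b$ lies between $a,a'$ and $a$ lies between $b,b'$. Put $\alpha=m_{a'b}$, $\beta=m_{ab}$, $\sigma=m_{ab'}$ and $\tau=m_{a'b'}$. Then $m_{aa'}=\alpha+\beta$ and $m_{bb'}=\beta+\sigma$.

If $\beta+\tau>\alpha+\sigma$, the rule puts $a'$ or $b'$ between $a$ and $b$, which is impossible. If $\beta+\tau<\alpha+\sigma$, it puts $b'$ between $a',b$ and $a'$ between $a,b'$. This gives both $\alpha>\sigma$ and $\sigma>\alpha$. Hence $\beta+\tau=\alpha+\sigma$, and $\{aa',bb'\}$ is strictly the longest pairing.

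Lemma 4 now applies with any of the four points as base point and its partner as middle point. It gives $\beta+\sigma=\alpha+\tau$ and $\alpha+\beta=\sigma+\tau$. Therefore $\alpha=\beta=\sigma=\tau$.

*A fifth point.* Suppose that $X$ contains a 4-cycle, scaled to have unit edges, with opposite pairs $\{1,2\}$ and $\{3,4\}$. By hypothesis $X$ has another point $w$.

If $\{w,1,2,3\}$ is balanced, then $m_{w1}=m_{w2}=m_{w3}+1$. If $\{w,3,4,1\}$ is balanced, then $m_{w3}=m_{w4}=m_{w1}+1$. These cannot both hold, so by symmetry we may assume that the first quadruple is a 4-cycle. Then $m_{w1}=m_{w2}=1$ and $m_{w3}=2$. The second must then be balanced, so $m_{w4}=2$.

Take $x=\delta_w+\delta_1+\delta_3$, $y=\delta_w+\delta_4+\delta_3$ and $z=\delta_w+\delta_4+\delta_2$. The cost matrices of $(x,y)$, $(y,z)$, $(x,z)$ are
$$\begin{pmatrix}0&2&2\\1&1&1\\2&2&0\end{pmatrix},\qquad\begin{pmatrix}0&2&1\\2&0&1\\2&2&1\end{pmatrix},\qquad\begin{pmatrix}0&2&1\\1&1&2\\2&2&1\end{pmatrix}.$$
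The values of $W$ are $1,1,2$, and those of $\gamma$ are $1,1,\frac23$. So (11) holds, a contradiction. ∎

## 6. Conclusion

Replacing the entropy constraint by a fixed penalty makes the triangle inequality depend on the shape of the ground space. Stars retain it exactly. Doubling trees are the only geodesic spaces that retain it up to a uniform constant. Regular trees retain it up to a constant precisely when $\lambda$ is at least half their exponential growth rate. We have not decided whether the 4-cycle satisfies the exact inequality, and we do not claim that the constants $3$ and $3q$ are optimal.

## 7. Appendix: Proofs

*Proof of Lemma 1.* Let $A=\sum u_ik_i$ and $B=\sum v_jk_j$. Then $A_\pm(s)=\sum_{i\in T_s^\pm}u_ik_i(s)$, and likewise for $B$. The kernel factorizes across $s$, so
$$D=A_+B_-+A_-B_+,\qquad J=A_+B_--A_-B_+=\tfrac12(A'B-AB').$$

On edges, $A''=A$ and $B''=B$, which gives $\psi''=\psi-J^2/\psi^3$. At a node $p$, the value and the derivatives of $\psi$ are those of $A$ and $B$ combined with coefficients $B(p)/2\psi(p)$ and $A(p)/2\psi(p)$. The mass of $L\psi$ at $p$ is therefore
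$$\frac{u_pB(p)+v_pA(p)}{2\psi(p)}=\frac{\mu_p}{\psi(p)}.$$
This proves (3).

Next, $2\psi\psi_\pm=A_\pm B+AB_\pm=2A_\pm B_\pm+D$. Hence $(2\psi\psi_+-D)(2\psi\psi_--D)=D^2-J^2$, and (4) follows.

Finally, consider the coefficient of $p_{ij}$ in twice the right side of (5). Integrating along $[i,j]$, it equals $0$, $1$ or $2e^{-2(i|j)_s}$ according as none, one or both of $i,j$ lie in the branch. Since $p_{ij}e^{-2(i|j)_s}=u_ik_i(s)\,v_jk_j(s)$, the total is $D+2A_\pm B_\pm$. ∎

The next two proofs use a chain rule. On $T_s^+$, write $k=k_s$, so that $k_+=0$ and $(f/k)'=2f_+/k$. For a smooth function $\Theta$ and $g=k\,\Theta(f/k)$, the description of $L$ in terms of $f_+$ gives
$$g_+=\Theta'(f/k)\,f_+,\qquad Lg=\Theta'(f/k)\,Lf-\frac2k\,\Theta''(f/k)\,f_+^2\,ds.\tag{12}$$

*Proof of Lemma 2.* Part (a) is (2) applied to $\psi-\phi$.

For (b), put $a=\phi(s)^2-\psi(s)^2\ge0$ and $g=(\phi^2-ak^2)^{1/2}$. This function is positive, since $\phi/k$ is nondecreasing away from $s$. By (12), $gg_+=\phi\phi_+$ and
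$$\begin{aligned}Lg&=\frac\phi g\,L\phi+\frac{2ak^2\phi_+^2}{g^3}\,ds\\&\ge\frac\mu g+\frac{J^2(g^2+ak^2)}{2\phi^2g^3}\,ds=\frac\mu g+\frac{J^2}{2g^3}\,ds .\end{aligned}$$
Since $g(s)=\psi(s)$, we may extend $\psi-g$ by zero outside the branch and apply (2). Thus $\psi\le g$ on the branch, with equality at $s$. Comparing derivatives at $s$ gives $\psi\psi_+\le gg_+=\phi\phi_+$. ∎

*Proof of Lemma 3.* On $T_s^+$, the functions $\eta_n=\psi_n-\psi_n(s)k$ are nonnegative, because $\psi_n/k$ is nondecreasing. Put
$$\sigma=tk+\sum_n\eta_n,\qquad\phi=2\sigma-\frac{t^2k^2}\sigma,\qquad j_n=\frac{|J_n|}{\psi_n}.$$
Then $\psi_n\le tk+\eta_n\le\sigma\le\phi$. Also $L\sigma=\sum L\psi_n$ and $2\sigma_+=2\sum\psi_{n+}\ge\sum j_n$.

Apply (12) with $\Theta(y)=2y-t^2/y$, whose derivative lies in $[2,3]$ for $y\ge t$. This gives
$$L\phi\ge\frac\mu\phi+\Big[\sum_n\frac{j_n^2}{\psi_n}+\frac{t^2k^2}{\sigma^3}\Big(\sum_nj_n\Big)^2\Big]ds .$$
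On the other hand, $|J|\le tk\sum j_n+\sum j_n\eta_n$ and $\sum\psi_n\eta_n^2\le\sigma^3$. By Cauchy–Schwarz,
$$J^2\le2t^2k^2\Big(\sum_nj_n\Big)^2+2\sigma^3\sum_n\frac{j_n^2}{\psi_n}.$$
The bracket is therefore at least $J^2/(2\sigma^3)\ge J^2/(2\phi^3)$, so $\phi$ is a supersolution.

Moreover $2\phi\phi_+\ge4\sigma\sigma_+\ge|J|$, $\phi(s)=t$ and $\phi_+(s)=3\sum\psi_{n+}(s)$. Lemma 2(b) concludes the proof. ∎

*Proof of Lemma 4.* Choose $\tau$ strictly between the two sides of (1), and let $\eta=e^{-2\lambda\tau}$. Write $x_a=\delta_o+\eta\delta_a$, and similarly $x_b,x_c$. The table of $(x_a,x_b)$ has entries
$$p_{ao}=p_{ob}=w\eta,\qquad p_{ab}=(1-w)\eta,\qquad p_{oo}=1-w\eta,$$
where
$$\frac{w^2}{(1-w)(1-w\eta)}=e^{2\lambda(\tau-(a|b)_o)}.$$
As $\lambda\to\infty$, we have $w\to0$, so $d^\lambda(x_a,x_b)/\eta\to m_{ab}$. Likewise $d^\lambda(x_b,x_c)/\eta\to m_{bc}$. For $(x_a,x_c)$, the same formula gives $w\to1$, so $d^\lambda(x_a,x_c)/\eta\to m_{oa}+m_{oc}$. ∎

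*Proof of Lemma 5.* Take
$$x=\delta_o+\frac1n\sum\delta_{b_i'},\qquad y=\delta_{o'}+\frac1n\sum\delta_{b_i'},\qquad z=\delta_{o'}+\frac1n\sum\delta_{b_i}.$$
Since $\theta$ does not depend on $i$, each of the three scaling problems is solved by factors that are constant over the $n$ outer bins.

Let $w$ be the mass sent from the central bin to the outer bins, which equals the mass sent back. Let $p$ be the total mass sent between outer bins with the same index. The mass sent between different indices is $p\theta'$, with $\theta'\le\theta$. The marginals and the product form give
$$p(1+\theta')=1-w,\qquad w^2=(1-w)\,p\,\zeta',$$
where $\zeta'=\zeta$ for $(x,z)$, and $\zeta'=\zeta e^{-2\lambda\beta}$ for the other two pairs. Thus $w/(1-w)=\sqrt{\zeta'/(1+\theta')}$.

It follows that $d^\lambda(x,z)\ge2Rw\ge R\sqrt{\zeta/2}$. Each of the other two costs is at most $2\beta+4R\theta+6R\sqrt\zeta\,e^{-\lambda\beta}$. Dividing, and using $12\sqrt2<17$, proves the claim. ∎

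*Proof of Lemma 6.* The table converges to the identity, since its cost exceeds $W$ by $O(1/\lambda)$. Its off-diagonal part is a circulation, hence a nonnegative combination of at most $n^2$ cycles. All gaps are positive. So $d^\lambda-W$ is comparable, uniformly in $\lambda$, both to the largest coefficient in this combination and to the largest off-diagonal entry.

By the product form, the geometric mean of the entries along a cycle of length $l$ and gap $g$ is $(1+o(1))e^{-\lambda g/l}$. This bounds each coefficient above by $O(e^{-\lambda\gamma})$. A cycle attaining $\gamma$ contains an entry of size $\Omega(e^{-\lambda\gamma})$. ∎
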